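# Keep the Suffix: Recovering the Diversity of Correct Solutions from One Rejection-Sampled Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

On a problem with pass rate $p$, rejection sampling spends about $1/p$ rollouts on each correct trace. The most faithful always-correct policy is the base model conditioned on success, at KL divergence $\log(1/p)$ from the base model. Copying one stored trace instead incurs a divergence that can grow linearly with the trace length $H$. We ask how much of this gap can be closed from **one** trace, without paying $1/p$ again. We analyze **splicing**, a Metropolis chain that rolls out the base model from a prefix and then reattaches the old suffix. Its performance is governed by the **width** $d$, a measure of dependence between the prefixes and suffixes of correct traces. With $\mathrm{poly}(d,H)^{1/\varepsilon}$ verifier calls over a fixed vocabulary, splicing reaches divergence $(1+\varepsilon)\log(1/p)+O(\log dH)$, even when the chain is far from mixing. With $T=d^{1/\alpha}$ calls, $\alpha<1$, it reaches $\frac{1+o(1)}{1-\alpha}\log(1/p)$ in the regime of large width and hard problems. We prove that no algorithm has a better worst-case constant. Using $d^{0.99}$ traces improves the excess over $\log(1/p)$ by at most a constant factor, while $d^2\,\mathrm{poly}(H)$ traces make it vanish.

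## 1 Introduction

PrefixRL (Setlur et al., 2026) obtains one correct trace for each hard problem by rejection sampling, and runs on-policy RL from prefixes of that trace. One reason to condition on the trace is that imitating it collapses the policy's entropy. The method's guarantee (their Theorem 3.3) scales with the KL divergence between a correct comparator policy and the base model.

Two different comparators appear in that work. The formal assumption uses the deterministic policy that reproduces the stored trace. The discussion uses the base model conditioned on success, whose divergence is $\log(1/p)$. On average, the two divergences differ by the entire entropy of the correct traces. The first comparator is free to sample but has no diversity. The second keeps all the diversity, but each rejection sample from it costs another $1/p$ rollouts. This suggests a question.

> *Given one rejection-sampled trace and far fewer than $1/p$ further verifier calls, how close to the base model can an always-correct sampler be?*

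We answer it, including the leading constant in the worst case.

***One trace recovers almost the optimal divergence.*** A rollout from an early prefix rarely succeeds, because it must redo every hard step that follows. If we stop the rollout early and reattach the old suffix, it only has to redo the steps it replaced. Repeating this move with a Metropolis correction forgets all but $\varepsilon\log(1/p)+O(\log dH)$ nats about the stored trace, in a number of steps independent of $p$ (Theorem 3.2). The procedure uses no value function, features or latent states.

***Splicing is minimax optimal.*** For large width and hard problems, the best worst-case divergence with $T$ verifier calls is
$$
(1+o(1))\,\frac{\log T}{\log (T/d)}\,\log\frac1p
$$
when $T$ is a power of $d$ with exponent greater than one. For exponents at most one, no constant multiple of $\log(1/p)$ is achievable (Theorem 3.3).

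***Additional traces help late.*** Any $d^{\beta}$ traces, with $\beta<1$, leave a worst-case excess divergence of the same order as one trace does (Theorem 4.1). With $d^2\,\mathrm{poly}(H)$ traces, exchanging suffixes gives a nearly exact sampler whose cost does not depend on $p$ (Theorem 4.2).

## 2 Preliminaries

***Setup.*** We fix one problem and omit it from the notation. A trace is a string in $\mathcal A^H$, where $H,|\mathcal A|\ge2$ and shorter responses are padded. Logarithms are natural unless marked, and $L=H\log|\mathcal A|$. The base model is $\pi^0$, the verifier is $r:\mathcal A^H\to\{0,1\}$, and the pass rate is $p=\pi^0(r=1)>0$. Rejection sampling draws from
$$\mu(z)=\pi^0(z)\,r(z)/p .$$

We write $u$ for a prefix, $s$ for a middle block and $v$ for a suffix, with positions understood. For any distribution on traces, $\mu(u)$ and $\mu(v)$ denote marginals, and $\mu(u{*}v)=\sum_s\mu(usv)$. Let $V(u)$ be the pass rate of the base model from the prefix $u$. Then $V(\emptyset)=p$ and
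$$
\mu(s\mid u)=\pi^0(s\mid u)\,V(us)/V(u). \tag{2.1}
$$

***Samplers.*** A sampler receives $m$ independent traces from $\mu$, with $m=1$ until Section 4. It may sample continuations from $\pi^0$ and evaluate their probabilities. It calls the verifier at most $T$ times and outputs a correct trace $Z$. Let $\hat\pi$ be the law of $Z$ **conditional on the stored traces**. This is the distribution one sees when the same traces are reused many times.

***Excess divergence.*** We measure a sampler by
$$
\Delta=\mathbb E\,\mathrm{KL}(\hat\pi\,\|\,\pi^0)-\log(1/p)=\mathbb E\,\mathrm{KL}(\hat\pi\,\|\,\mu)\ge0 .
$$
Our samplers satisfy $Z\sim\mu$ marginally. In that case $\Delta$ is the mutual information between $Z$ and the stored traces. It also equals the lost entropy, $\mathrm{Ent}(\mu)-\mathbb E\,\mathrm{Ent}(\hat\pi)$. Copying one trace has $\Delta=\mathrm{Ent}(\mu)$.

## 3 Splicing: New Middles Between Old Prefixes and Suffixes

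***The splicing chain.*** Start at the stored trace and repeat the following $T$ times.

1. With probability $1/2$, skip this step.
2. Otherwise choose an interval $(a,b]$, $0\le a<b\le H$, uniformly. Write the current trace as $usv$, where $s$ occupies the interval.
3. Draw $b-a$ tokens $s'\sim\pi^0(\cdot\mid u)$, and move to $us'v$ with probability
$$
\min\left\{1,\ r(us'v)\,\frac{\pi^0(v\mid us')}{\pi^0(v\mid us)}\right\}.
$$

Output the final trace. This is a Metropolis–Hastings chain for $\mu$, so the output is always correct and is marginally distributed as $\mu$. Each step uses at most one partial rollout, two likelihood evaluations and one verifier call.

### 3.1 Divergence and Optimality Guarantees

A splice can succeed only if the old suffix fits a different beginning. We quantify this by
$$\rho(u,v)=\frac{\mu(uv)}{\mu(u)\mu(v)} .$$

**Assumption 3.1 (Width at most $d$).** For every cut $0\le h\le H$ and every $x>0$, a trace $Y\sim\mu$ satisfies $\Pr[\rho(Y_{\le h},Y_{>h})>x]\le d/x$.

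Every instance has finite width. The width is at most $d$ if the matrix $(\mu(uv))_{u,v}$ has rank at most $d$ at each cut (Lemma A.2). For example, a hidden Markov base model with $d_1$ states and a deterministic automaton verifier with $d_2$ states have width at most $d_1d_2$, however small $p$ is. Unlike rank, width stays bounded under bounded multiplicative perturbations of such models.

**Theorem 3.2 (One trace suffices).** *Let $\Gamma=8(10H^2L)^4$. Under Assumption 3.1, splicing for $T>\Gamma d$ steps satisfies*
$$
\Delta\ \le\ \frac{\log(\Gamma d|\mathcal A|)}{\log\big(T/(\Gamma d)\big)}\,\log\frac1p\ +\ \log(\Gamma d).
$$
*In particular, $T\ge(\Gamma d|\mathcal A|)^{1+1/\varepsilon}$ gives $\mathbb E\,\mathrm{KL}(\hat\pi\|\pi^0)\le(1+\varepsilon)\log(1/p)+\log(\Gamma d)$.*

Along a correct trace, $V$ rises from $p$ to $1$. The budget lets the chain redo any stretch over which $V$ rises by a factor of at most about $T/d$. The trace therefore splits into roughly $\log(1/p)/\log(T/d)$ such stretches, and we show that only about $\log(dH|\mathcal A|)$ nats survive at each junction. The chain never identifies the junctions, and they may move as the trace changes.

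***The leading constant cannot be improved.*** Take $\mathcal A=\{0,1\}$. Let $\mathrm{KL}^\star(p,d,H,T)$ be the minimax value of $\mathbb E\,\mathrm{KL}(\hat\pi\|\pi^0)$. The infimum is over one-trace samplers with $T$ calls. The supremum is over instances of length $H$ with width at most $d$ and pass rate at least $p$. Let $d\to\infty$ with
$$
\log H=o(\log d),\qquad \log d=o\big(\log\tfrac1p\big),\qquad \log\tfrac1p=o(H),\qquad \frac{\log d}{\log T}\to\alpha\in(0,\infty). \tag{3.1}
$$
One example is $\log(1/p)=\log^2d$ and $H=\lceil\log^3 d\rceil$.

**Theorem 3.3 (Exact price of a single trace).** *In regime (3.1),*
$$
\frac{\mathrm{KL}^\star(p,d,H,T)}{\log(1/p)}\ \longrightarrow\
\begin{cases}\dfrac1{1-\alpha}&\text{if }\alpha<1,\\[2mm] \infty&\text{if }\alpha\ge1.\end{cases}
$$
*Splicing attains the limit for $\alpha<1$. The lower bound holds for a uniform base model and rank at most $d$, even if the sampler may be incorrect with probability $o(1)$.*

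The hard verifiers are random convolutional codes. Their correct traces are plentiful, but any two codewords differ over a stretch too long to search. The lower bound allows unlimited computation. It also covers any procedure that uses the trace and $T$ reward queries to train a policy with accuracy $1-o(1)$: by convexity, the trained policy's expected divergence is at least that of its average over the training randomness.

***Prefixes alone do not suffice.*** Call a sampler *regenerating* if it only completes prefixes of known correct traces with $\pi^0$, at most $T$ times, and outputs one of the correct traces it knows.

**Proposition 3.4 (Separation from regeneration).** *For $1\le\kappa<H$, there is a binary instance with width $1$ and $p=2^{-\kappa}$ on which every regenerating sampler has*
$$\Delta\ge(1-Tp)(H-\kappa)\log2-\log2 .$$

With $\kappa=\lceil\log^2H\rceil$ and $T=\lceil\Gamma^2\rceil$, regeneration has $\Delta=\Theta(H)$, while splicing has $\Delta=O(\log^2H)$.

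> **Takeaway: the suffix is what makes the prefix replaceable.** It carries the later hard steps, so the verifier can judge a new beginning without the model solving those steps again.

## 4 Additional Traces Help Only in Large Numbers

Each additional trace costs about $1/p$ rollouts. In the worst case, a moderate number of them buys little.

**Theorem 4.1 (Few traces are little better than one).** *Fix $\beta\in[0,1)$. In regime (3.1), every sampler with $m\le d^\beta$ traces has an instance of width at most $d$ and pass rate at least $p$ on which*
$$\mathbb E\,\mathrm{KL}(\hat\pi\|\pi^0)\ge\big(1+\alpha(1-\beta)-o(1)\big)\log(1/p).$$

For $\alpha<1$, the excess $\alpha(1-\beta)\log(1/p)$ is within a constant factor of the excess $\frac{\alpha}{1-\alpha}\log(1/p)$ that splicing achieves from one trace.

***The crossover sampler.*** With enough traces, the sampler can also borrow their suffixes. Reserve one starting trace and, for each $h=0,\dots,H-1$, a separate collection of $n$ groups of $\tau$ traces. In round $h$, choose one of its groups uniformly and go through the traces in that group, skipping each with probability $1/2$. Cut the current trace $uv$ and the stored trace $u'v'$ at position $h$, and replace $v$ by $v'$ with probability
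$$
\min\left\{1,\ r(uv')\,r(u'v)\,\frac{\pi^0(uv')\,\pi^0(u'v)}{\pi^0(uv)\,\pi^0(u'v')}\right\}.
$$
The stored traces are never modified. Output the current trace after the last round.

**Theorem 4.2 (Polynomially many traces make the rest cheap).** *Under Assumption 3.1, for every $\varepsilon\in(0,1)$ there are $n$ and $\tau$ for which crossover uses $d^2\,\mathrm{poly}(H,|\mathcal A|,1/\varepsilon)$ stored traces and verifier calls, and satisfies $\mathbb E\,\mathrm{TV}(\hat\pi,\mu)\le\varepsilon$.*

For $\varepsilon\le1/2$, continuity of entropy then gives $\Delta\le\varepsilon L+h_2(\varepsilon)$, where $h_2$ is the binary entropy.

> **Takeaway: one trace gives nearly optimal divergence, and polynomially many give the whole distribution.** After those traces are stored, the cost of a further sample does not depend on the pass rate.

## 5 Related Work and Discussion

***Reusing correct traces.*** Setlur et al. (2026) and Qu et al. (2026) guide RL with prefixes of correct solutions. Metropolis samplers for language models commonly cut a trace and regenerate its end (Faria et al., 2024; Karan and Du, 2025; Zhou et al., 2026). Closest in aim, Karan, Chen and Du (2026) use such a chain to rewrite expert traces for fine-tuning. Their proposals see the expert trace in context, so Proposition 3.4 does not apply to them.

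Our moves are classical. Replacing part of a rare path appears in Metropolis light transport (Veach and Guibas, 1997), and Metropolized crossover appears in evolutionary Monte Carlo (Liang and Wong, 2000). Our contribution is the guarantees and the matching lower bound.

***Chains that do not mix.*** We use the local stationarity framework of Liu et al. (2024). Lemma A.1 is a discrete-time form of their Theorem 1.3, and the idea that a locally stationary law has nearly correct local conditionals is theirs. We turn it into a bound on the global divergence, using blocks that depend on the trace.

Koehler, Lee and Vuong (2024) obtain mixing from a number of stationary samples proportional to the number of modes, up to logarithms. Here that number can be superpolynomial: the instance in Theorem 4.1 has $(1/p)^{\alpha+o(1)}$ modes for splicing. Our decomposition by levels of $V$ is in the spirit of multilevel splitting (Kahn and Harris, 1951), but it appears only in the analysis. Random convolutional codes are standard in coding theory (Forney, 1974).

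***Avoiding the cost $1/p$.*** Foster, Mhammedi and Rohatgi (2025) study the computational cost imposed by poor coverage. Guided samplers avoid it given an approximate value function (Rohatgi et al., 2025; Golowich et al., 2026), or explicit descriptions of a hidden Markov model and an automaton (Sun and Meel, 2026).

Low-rank distributions can be learned from conditional queries (Mahajan et al., 2023; Liu and Moitra, 2024). For $\mu$, those queries are themselves the expensive operation. Angluin (1981) learns automata from membership queries and positive examples that cover every live transition. Theorem 3.2 needs one example and no rank condition.

***Limitations.*** The polynomial $\Gamma$ is large and unoptimized. Our bounds improve on rejection sampling only when $1/p$ exceeds a polynomial in $dH$, so they do not predict savings at the pass rates in the PrefixRL experiments. We have not measured the width of real reasoning traces, and it may be large. Our samplers call the verifier, so they are data generators rather than stand-alone policies. Theorems 4.1 and 4.2 leave the exponent of $d$ needed for full recovery between $1$ and $2$.

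## 6 Conclusion

When the width is small, one rejection-sampled trace gives cheap access to an always-correct distribution with divergence close to $\log(1/p)$. The worst-case overhead is the factor $\log T/\log(T/d)$, and reattaching the old suffix is enough to attain it.

## A Omitted Proofs

We prove the results in order and collect two auxiliary lemmas in Section A.6. For a $\mu$-reversible kernel $K$ on the support of $\mu$ and a function $g\ge0$, write
$$
\mathcal E_K(g)=\sum_{z,z'}\mu(z)K(z,z')\big(\sqrt{g(z)}-\sqrt{g(z')}\big)^2 .
$$

### A.1 Proof of Theorem 3.2

Set
$$\delta=\frac1{10H^2L},\qquad D=\frac d\delta,\qquad B=\frac T{\Gamma d}>1,$$
so that $\Gamma=8/\delta^4$. There are $n\le H^2$ intervals. Let $K_J$ be the kernel of a splice on the interval $J$. For $s\ne s'$,
$$
\mu(usv)K_J(usv,us'v)=\min\{\mu(usv)\pi^0(s'\mid u),\ \mu(us'v)\pi^0(s\mid u)\}. \tag{A.1}
$$
Thus each $K_J$ is reversible, and the chain is the lazy version of $\frac1n\sum_JK_J$.

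***Step 1: a locally stationary time.*** Let $Y$ be the stored trace. By Lemma A.1, there is a deterministic time $t<T$ such that the law $\nu$ of the chain at time $t$ given $Y$, with density $g=\nu/\mu$, satisfies
$$
\sum_J\mathbb E\,\mathcal E_{K_J}(g)\le 4nL/T. \tag{A.2}
$$
In this proof $Z$ denotes the state at time $t$. Its law is $\nu$ given $Y$, and $\mu$ marginally. The divergence from $\mu$ cannot increase along the chain, so $\Delta\le\mathbb E\log g(Z)$.

***Step 2: easy blocks communicate.*** Call $usv\in\operatorname{supp}\mu$ *$J$-easy* if $s$ occupies $J$, $V(us)\le BV(u)$ and $\rho(us,v)\le D$. By (2.1), such a trace satisfies
$$
\mu(usv)\le D\,\mu(u)\mu(v)\,\mu(s\mid u)\le BD\,\mu(u)\mu(v)\,\pi^0(s\mid u). \tag{A.3}
$$
For two distinct $J$-easy traces with the same $u$ and $v$, (A.1) therefore gives
$$
\mu(usv)K_J(usv,us'v)\ge\frac{\mu(usv)\,\mu(us'v)}{BD\,\mu(u)\mu(v)}. \tag{A.4}
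$$
Let $w(u,v)$ be the sum of $\mu(usv)$ over all $s$ for which $usv$ is $J$-easy.

***Step 3: bad events.*** For each interval $J$, write $Z=usv$ and consider the following events.

1. $Z$ is $J$-easy and $w(u,v)<\delta\mu(u)\mu(v)$.
2. $Z$ is $J$-easy, $w(u,v)\ge\delta\mu(u)\mu(v)$, and $g(Z)>8\nu(u{*}v)/w(u,v)$.
3. $\nu(usv)<\delta\,\nu(u{*}v)\,\nu(s\mid u)$.

For each position $1\le h\le H$, consider also:

4. $\rho(Z_{\le h},Z_{>h})>D$.
5. $\mu(Z_h\mid Z_{<h})<\delta/|\mathcal A|$.

Since $Z\sim\mu$, event 1 has probability at most $\sum_{u,v}\delta\mu(u)\mu(v)=\delta$. Given $Y$, event 3 has probability at most $\sum_{u,s,v}\delta\nu(u{*}v)\nu(s\mid u)=\delta$. Event 4 has probability at most $\delta$ by Assumption 3.1, and so does event 5, by summing over tokens.

For event 2, fix $Y$ and a trace $z=usv$ in the event. The sum of $\mu(us'v)g(us'v)$ over the easy traces $us'v$ is at most $\nu(u{*}v)$. By Markov's inequality, those with $g(us'v)\le2\nu(u{*}v)/w(u,v)$ have total $\mu$-mass at least $w(u,v)/2$. Each of them has $g(us'v)<g(z)/4$, and hence
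$$\big(\sqrt{g(z)}-\sqrt{g(us'v)}\big)^2\ge g(z)/4 .$$
Using (A.4) and summing over $z$,
$$
\mathcal E_{K_J}(g)\ge\sum_{z\in\text{event 2}}\frac{\mu(z)g(z)}4\cdot\frac{w(u,v)/2}{BD\,\mu(u)\mu(v)}\ge\frac{\delta}{8BD}\,\nu(\text{event 2}).
$$
By (A.2), the probabilities of event 2, summed over $J$, are at most
$$\frac{8BD}{\delta}\cdot\frac{4nL}{T}=4nL\delta^2\le n\delta .$$
The union $\mathcal B$ of all the bad events thus has probability at most $(3n+2H)\delta\le1/(2L)$.

***Step 4: each easy block retains little information.*** Suppose $\mathcal B$ does not occur, and take any interval on which $Z=usv$ has $V(us)\le BV(u)$. Since event 4 fails, $Z$ is easy on that interval. The failure of events 3, 2 and 1, together with (A.3), gives
$$
\nu(s\mid u)\le\frac{\mu(usv)\,g(Z)}{\delta\,\nu(u{*}v)}\le\frac{8\mu(usv)}{\delta\,w(u,v)}\le\frac{8D}{\delta^2}\,\mu(s\mid u)=\delta\Gamma d\;\mu(s\mid u). \tag{A.5}
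$$
Since event 5 fails, every single token satisfies
$$
\nu(Z_h\mid Z_{<h})\le(|\mathcal A|/\delta)\,\mu(Z_h\mid Z_{<h}). \tag{A.6}
$$
These bounds hold simultaneously, so we may apply them to a partition that depends on $Z$.

***Step 5: partitioning the trace.*** Start at $a=0$. If some $b>a$ has $V(Z_{\le b})>BV(Z_{\le a})$, take the first such $b$. Cut off the possibly empty block $(a,b-1]$ and the token $b$, and continue from $a=b$. When no such $b$ exists, finish with the possibly empty block $(a,H]$.

Each completed round multiplies $V$ by more than $B$. Since $V$ starts at $p$ and never exceeds $1$, there are at most $\log(1/p)/\log B$ rounds. Factor $g(Z)=\nu(Z)/\mu(Z)$ along the partition, applying (A.5) to the blocks and (A.6) to the tokens. Empty blocks are harmless because $\delta\Gamma d\ge1$. Outside $\mathcal B$ we get
$$
\log g(Z)\le\frac{\log(1/p)}{\log B}\log(\Gamma d|\mathcal A|)+\log(\delta\Gamma d), \tag{A.7}
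$$
and the right side is nonnegative.

On $\mathcal B$, use $g\le1/\mu$ and $\log x\le x/e$ to obtain
$$\log g(Z)\le L+\frac1{e\,|\mathcal A|^H\mu(Z)} .$$
Hence $\mathbb E[\mathbf 1_{\mathcal B}\log g(Z)]\le\frac12+\frac1e<1$. Adding this to (A.7) and using $\log\delta\le-1$ proves the theorem. ∎

### A.2 Proof of Theorem 3.3

In regime (3.1), $\log\Gamma=o(\log d)$ and $\log(\Gamma d)=o(\log(1/p))$. For $\alpha<1$, Theorem 3.2 therefore gives divergence at most $(1+\frac\alpha{1-\alpha}+o(1))\log(1/p)$.

For the lower bound, fix $c\in(0,1)$ with $c>1-\alpha$. We show that the divergence is at least $(1-o(1))\log(1/p)/c$. Letting $c\downarrow\max\{1-\alpha,0\}$ then proves both cases.

***The instance.*** Let $\pi^0$ be uniform on $\{0,1\}^H$, and set
$$
\ell=\left\lfloor\frac{\log_2d-1}{c}\right\rfloor,\qquad N=\left\lfloor\frac{\log_2(1/p)-1}{c}\right\rfloor-\ell .
$$
Then $2^{c\ell}\ge d/4$ and $N=(1-o(1))\log_2(1/p)/c$. In particular, $N\le H$ for large $d$.

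Let $\mathcal R=\{j\ge1:\lfloor cj\rfloor>\lfloor c(j-1)\rfloor\}$. Any $x$ consecutive positive integers contain between $cx-1$ and $cx+1$ elements of $\mathcal R$. Build a random matrix $M$ over $\mathbb F_2$ with $N$ columns and one row for each $j\in\mathcal R$ with $j<N+\ell$. Row $j$ has independent uniform entries in the window $\{j-\ell+1,\dots,j\}\cap[N]$, and zeros elsewhere.

Draw $Y$ uniformly and independently of $M$, and set
$$r(z)=\mathbf 1\{Mz_{\le N}=MY_{\le N}\}.$$
Given the instance $(M,MY_{\le N})$, the trace $Y$ is uniform on the accepted set. It therefore has the law of a rejection sample.

There are at most $c(N+\ell)+1\le\log_2(1/p)$ rows, so the pass rate is at least $p$. At most $c\ell+1\le\log_2d$ windows cross any cut. Summing over the prefix's partial sums in those rows writes $(r(uv))_{u,v}$ as a sum of at most $d$ matrices of rank at most one. By Lemma A.2, the width is at most $d$.

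***Other codewords are hard to find.*** A *cluster* is a nonzero vector whose consecutive support positions differ by less than $\ell$. Its *span* $\lambda$ is the length of the shortest interval containing its support. The indices $j$ whose windows meet a cluster form an interval of $\lambda+\ell-1$ integers. At least $c(\lambda+\ell)-2$ of them index rows, so a fixed cluster $e'$ satisfies
$$
\Pr[Me'=0]\le4\cdot2^{-c(\lambda+\ell)}\le16\cdot2^{-c\lambda}/d. \tag{A.8}
$$

Every $e\ne0$ has a first cluster $e'$, obtained by keeping its support up to the first gap of at least $\ell$. No window meets both $e'$ and $e-e'$. Hence $Me=0$ implies $Me'=0$.

Let $\Lambda=\lceil\log_2(T+1)\rceil$. There are at most $N2^\lambda$ clusters of span $\lambda$. By (A.8), the probability that $\ker M$ contains a cluster of span at most $\Lambda$ is at most $16N\Lambda2^{(1-c)\Lambda}/d$.

Now fix $Y$ and the sampler's randomness. Simulate the sampler, answering each query $z$ with $\mathbf 1\{z_{\le N}=Y_{\le N}\}$. Its queries and output give at most $T+1$ differences $e=z_{\le N}-Y_{\le N}$, all independent of $M$. By (A.8), the probability that one of them lies in $\ker M$ and has a first cluster of span greater than $\Lambda$ is at most $16\cdot2^{(1-c)\Lambda}/d$.

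So no nonzero difference lies in $\ker M$, except with probability at most
$$
32N\Lambda(4T)^{1-c}/d=d^{(1-c)/\alpha-1+o(1)}=o(1).
$$
Outside this exceptional event the real run equals the simulation, and a correct output agrees with $Y$ on its first $N$ bits.

***From copying to divergence.*** Data processing on the indicator of a set $G$ gives
$$
\mathrm{KL}(\hat\pi\|\pi^0)\ge\hat\pi(G)\log\frac1{\pi^0(G)}-\log2 . \tag{A.9}
$$
Take $G=\{z:z_{\le N}=Y_{\le N}\}$. Then $\pi^0(G)=2^{-N}$ and $\mathbb E\,\hat\pi(G)=1-o(1)$. The expected divergence, averaged over instances, is at least $(1-o(1))N\log2=(1-o(1))\log(1/p)/c$. Some instance attains at least this average. ∎

### A.3 Proof of Proposition 3.4

Let $\pi^0$ be uniform, and accept a trace exactly when its last $\kappa$ bits equal a fixed key. Then $\mu$ is a product measure, so its width is $1$. A completion of any prefix shorter than $H-\kappa$ succeeds with probability $p$. With probability at least $1-Tp$, every correct trace the sampler knows therefore shares its first $H-\kappa$ bits with the stored trace. This set of traces has $\mu$-mass $2^{-(H-\kappa)}$. Apply (A.9) with $\mu$ in place of $\pi^0$. ∎

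### A.4 Proof of Theorem 4.1

Let $\pi^0$ be uniform, and set
$$\sigma=\lfloor\log_2d\rfloor,\qquad \kappa=\lceil\log_2((T+1)H)\rceil,\qquad k=\lfloor\log_2(1/p)/\kappa\rfloor .$$
A trace begins with $k$ stages, each consisting of a $\sigma$-bit selector and a $\kappa$-bit key. The remaining bits are free, and the stages fit because $\log(1/p)=o(H)$. Assign an independent uniform key to every pair of a stage and a selector. Accept a trace if each stage contains the key assigned to its selector.

The pass rate is $2^{-k\kappa}\ge p$. Given a prefix of positive $\mu$-mass, the law of the suffix depends only on the selector bits read in the current stage. Hence the rank, and so the width, is at most $2^\sigma\le d$.

Given the stored traces, the keys of unseen selectors remain independent and uniform. Simulate the sampler, rejecting every query that uses an unseen selector and answering the others from the known keys. The probability that a query or output using an unseen selector is in fact correct is at most $(T+1)2^{-\kappa}\le1/H$.

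So with probability $1-o(1)$, the real output lies in the set $G$ of correct traces that use only seen selectors. We have $\pi^0(G)\le(m2^{-\sigma-\kappa})^k$ and $k=(1+o(1))\log(1/p)/\log T$. Therefore
$$\log\frac1{\pi^0(G)}\ge\big(1+\alpha(1-\beta)-o(1)\big)\log\frac1p .$$
Apply (A.9) and average over the keys. ∎

### A.5 Proof of Theorem 4.2

Set
$$
\delta=\frac{\varepsilon^2}{28H^2},\qquad D=\frac d\delta,\qquad\tau=\left\lceil\frac{4Ld^2}{\delta^4}\right\rceil,\qquad n=\left\lceil\frac{|\mathcal A|H^2}{\varepsilon^2}\right\rceil .
$$
The sampler uses $1+Hn\tau$ traces and at most $2H\tau$ verifier calls.

***The averaged kernel.*** Fix a round $h$ and a prefix $u$ of length $h$. Averaged over a fresh stored trace, a crossover step is the lazy version of a kernel $K_u$ on suffixes. For $v\ne v'$,
$$
\mu(v\mid u)K_u(v,v')=\sum_{u'}\min\{\mu(v\mid u)\mu(u'v'),\ \mu(v'\mid u)\mu(u'v)\}. \tag{A.10}
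$$
This kernel is reversible for $\mu(\cdot\mid u)$. The trace $Z^h$ entering round $h$ is independent of that round's groups, so by induction $Z^h\sim\mu$ marginally.

Let $\bar\rho=\rho\,\mathbf 1\{\rho\le D\}$, and define
$$C(v,v')=\sum_{u'}\mu(u')\,\bar\rho(u',v)\,\bar\rho(u',v').$$
Call $(u,v,v')$ *good* if $\rho(u,v)\le D$, $\rho(u,v')\le D$ and $C(v,v')\ge\delta$. Draw $u\sim\mu$, and draw $v,v'$ independently from $\mu(\cdot\mid u)$. The triple is bad with probability at most
$$2\delta+\sum_{v,v'}\mu(v)\mu(v')\,C(v,v')\,\mathbf 1\{C(v,v')<\delta\}\le3\delta .$$

For a good triple, $\mu(u'v')\ge\mu(u')\rho(u',v')\mu(v'\mid u)/D$, and likewise with $v$ in place of $v'$. Also,
$$\min\{\rho(u',v),\rho(u',v')\}\ge\bar\rho(u',v)\bar\rho(u',v')/D.$$
Substituting in (A.10),
$$
\mu(v\mid u)K_u(v,v')\ge\frac{\delta}{D^2}\,\mu(v\mid u)\mu(v'\mid u). \tag{A.11}
$$

***The suffix mixes on average.*** For each $u$, apply Lemma A.1 to $K_u$ with $\tau$ steps. Let $g$ be the density at the time the lemma provides, and put
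$$S=\sum_{v,v'}\mu(v\mid u)\mu(v'\mid u)\big(\sqrt{g(v)}-\sqrt{g(v')}\big)^2 .$$
Bound the good terms using (A.11). In the bad terms, bound the square by $g(v)+g(v')$, whose average over the starting suffix is $2$. Averaging also over $u$,
$$\mathbb E\,S\le\frac{D^2}{\delta}\cdot\frac{4L}\tau+6\delta\le7\delta .$$
By Cauchy–Schwarz, the total variation distance to $\mu(\cdot\mid u)$ at that time is at most
$$\tfrac12\sum_{v,v'}\mu(v\mid u)\mu(v'\mid u)\,|g(v)-g(v')|\le\sqrt S .$$
This distance cannot increase with time, so its expectation after $\tau$ steps is at most $\sqrt{7\delta}$.

***Conditioning on the stored traces.*** Token $h+1$ is final after round $h$. Let $q_h$ be its law given $Z^h$ and the stored traces. Given $Z^h$ alone, $q_h$ is an average of $n$ i.i.d. distributions on $\mathcal A$, one for each group. Their mean $\bar q_h$ is the law of the first suffix token after $\tau$ averaged steps.

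The coordinate $q_h(a)$ has conditional variance at most $\bar q_h(a)/n$. Hence $\mathbb E\,\mathrm{TV}(q_h,\bar q_h)\le\frac12\sqrt{|\mathcal A|/n}$, and
$$
\mathbb E\,\mathrm{TV}\big(q_h,\ \mu_{h+1}(\cdot\mid Z^h_{\le h})\big)\le\tfrac12\sqrt{|\mathcal A|/n}+\sqrt{7\delta}\le\varepsilon/H,
$$
where $\mu_{h+1}$ denotes the next-token law.

The next-token law of $\hat\pi$ is the conditional average of $q_h$ given the stored traces and the prefix $Z^h_{\le h}$. By convexity, it obeys the same bound. Coupling $\hat\pi$ and $\mu$ token by token and summing over $h$ gives $\mathbb E\,\mathrm{TV}(\hat\pi,\mu)\le\varepsilon$. ∎

### A.6 Auxiliary Lemmas

**Lemma A.1 (Local stationarity; after Liu et al., 2024).** *Let $K$ be reversible for a distribution $\mu$ with finite support $\Omega$. Let $P=(\mathrm{Id}+K)/2$, $Y\sim\mu$ and $g_t=P^t(Y,\cdot)/\mu$. For every $T\ge1$, there is a deterministic $t<T$ with $\mathbb E\,\mathcal E_K(g_t)\le4\log|\Omega|/T$.*

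*Proof.* Let $\Phi(x)=x\log x$. For $x,y\ge0$ not both zero, Pinsker's inequality for two Bernoulli laws gives
$$
\frac{\Phi(x)+\Phi(y)}2-\Phi\Big(\frac{x+y}2\Big)\ge\frac{(x-y)^2}{4(x+y)}\ge\frac{(\sqrt x-\sqrt y)^2}4 .
$$
By reversibility, $g_{t+1}(z)=\sum_{z'}K(z,z')\frac{g_t(z)+g_t(z')}2$. Jensen's inequality and the stationarity of $\mu$ then give
$$\sum_z\mu(z)\Phi(g_t(z))-\sum_z\mu(z)\Phi(g_{t+1}(z))\ge\tfrac14\,\mathcal E_K(g_t).$$
Each sum is a KL divergence and so is nonnegative. At $t=0$ its expectation is $\mathrm{Ent}(\mu)\le\log|\Omega|$. Sum over $t<T$, take expectations, and choose the smallest term. ∎

**Lemma A.2 (Rank bounds width).** *If $(\mu(uv))_{u,v}$ has rank at most $d$ at every cut, then $\mu$ has width at most $d$. If in addition a distribution $\mu'$ satisfies $\mu/c\le\mu'\le c\mu$, then $\mu'$ has width at most $c^4d$.*

*Proof.* Restrict to prefixes and suffixes of positive mass. The matrix $Q(u,v)=\mu(uv)/\sqrt{\mu(u)\mu(v)}$ has rank at most $d$. By Cauchy–Schwarz under $\mu$,
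$$x^\top Qy=\mathbb E_{\mu}\left[\frac{x(u)}{\sqrt{\mu(u)}}\cdot\frac{y(v)}{\sqrt{\mu(v)}}\right]\le\|x\|_2\|y\|_2,$$
so its singular values are at most $1$. Hence $\mathbb E_\mu\,\rho=\|Q\|_F^2\le d$, and Markov's inequality proves the first claim. Replacing $\mu$ by $\mu'$ multiplies each $Q(u,v)^2$ by at most $c^4$, which proves the second. ∎
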